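# Selecting Clean Training Data under an Unknown Symmetry: Orbits of Size $M$ Cost $d\log M$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor filters such as *cutstats* detect mislabeled samples much better when they use a symmetry of the labels. Their guarantees assume that this symmetry is given. We determine the cost of knowing nothing about it. Suppose that the data lie near $N$ orbits of an unknown compact subgroup of $O(d)$, that each orbit can be covered by $M$ small balls, and that the margin and noise level are fixed. If the group is given, the minimax number of wrongly kept or discarded samples is of order $N$. We prove that without the group it is

$$\min\{NM,\;N+d\log M\},$$

up to factors logarithmic in $d$. A symmetry with polynomially large orbits, such as shifts or rotations of images, therefore costs a nearly linear number of labels, although specifying it takes about $d^2$ parameters. We also give examples in which unlimited unlabeled data from an exactly invariant distribution do not lower the cost.

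## 1 Introduction

Large training sets are often labeled by rules, crowds or weak models, and many of the resulting labels are wrong. One remedy is to discard suspicious samples before any classifier is chosen. *Cutstats* (Muhlenbach et al., 2004; Lang et al., 2022) does this by comparing each label with those of nearby samples.

In high dimension there may be no nearby samples. Shubham et al. (2026) proposed to compute neighborhoods in a representation that is invariant under a symmetry group of the labels. Their analysis treats two known groups, $SO(d)$ and $S_d$. Their experiments suggest that a learned invariance can also work, but they give no guarantee for that case.

We study the case in which the group is entirely unknown. It may be finite, continuous or disconnected, and it may act in any orthonormal basis. Consider data near $N$ orbits, each containing $M$ distinguishable points. A filter that ignores the symmetry has $NM$ clusters to label, and a filter that knows it has $N$. Estimating the group looks expensive, because even the groups of order two form a family with $\lfloor d^2/4\rfloor$ parameters.

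We show that the group does not have to be estimated. Only the neighborhoods it induces on the sample matter, and there are far fewer of these than there are groups. Our contributions, for fixed margin and noise level, are as follows.

- We show that, on any $n$ points, a family of $\exp O(d\log d\,\log(ndM))$ graphs describes the neighborhoods of **every** compact group with orbits of size $M$ (Theorem 3.5).
- We give a version of *cutstats* that misjudges $O(\min\{NM,\,N+d\log d\,\log(dM)\})$ samples, however large the dataset is. It is not told the group, $N$ or $M$ (Theorem 3.6).
- We prove a lower bound that matches within a factor $O(\log d)$ when $M\ge d^2$, and within $O(\log^2d)$ for smaller $M$ (Theorem 3.8).
- We show that $d\log M$ labels can remain necessary when the input distribution is known and exactly invariant (Proposition 3.9).

## 2 Related Work

### 2.1 Subset Selection under Label Noise

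Lang et al. (2022) relate downstream error to the size and purity of a selected subset. Bahri et al. (2020) analyze $k$-NN filtering in a fixed Euclidean representation. Shubham et al. (2026) combine these results with invariant representations. All three analyses take the representation as given.

### 2.2 Known and Unknown Invariance

Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain from a known group in kernel regression. The closest work on unknown groups is that of Christie and Aston (2024). They search over the closed subgroups of an ambient Lie group and recover the known-group exponent in the sample size, with the dimension fixed. Soleymani et al. (2026) give efficient algorithms for bounded-index subgroups of a known finite group.

Our concern is the dependence on the dimension when every compact subgroup of $O(d)$ is possible. A union bound over a fine net of groups costs at least order $d^2$, already for $M=2$, by the entropy of Grassmannians (Szarek, 1998).

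### 2.3 Origins of the Techniques

We use the matrix multiplicative update of Tsuda et al. (2005) and Warmuth (2007). Describing a quantum state by the queries on which a learner errs is an idea of Aaronson (2005); see also Aaronson et al. (2018). Our observation is that the unknown change of basis can be treated as one such state, so that a single list of corrections serves all group elements.

Our count of groups is modeled on the finite-field count of Jaikin-Zapirain and Pyber (2011). It uses the standard reduction to primitive groups, as in Green (2020) and Gorodski et al. (2023). Random subproducts go back to Erdős and Rényi (1965), and the selection step is complexity penalization in the style of Barron and Cover (1991). The lower bounds use codes of Kasami (1974) and Randriambololona (2013). Storing labels in the columns of an unknown matrix follows an idea of Magen and Shamir (2023).

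## 3 Methods

### 3.1 Problem Definition

Let $x_1,\dots,x_n$ be arbitrary points of the unit ball of $\mathbb R^d$, $d\ge2$, with true labels $y_i\in\{0,1\}$. We observe independent noisy labels $\hat y_i$ with $\mathbb P(\hat y_i\ne y_i)\le\eta<1/2$. The flip probability may depend on $i$. Put $h=1-2\eta$.

For a closed subgroup $G\le O(d)$, the orbit distance is $d_G(x,x')=\min_{g\in G}|x-gx'|$.

**Definition 3.1.** Let $0<\gamma\le1$. The dataset is *$(N,M,\gamma)$-symmetric* if there are a closed group $G\le O(d)$ and at most $N$ orbits of $G$ in the unit ball such that:

1. $d_G(x_i,x_j)\ge\gamma$ whenever $y_i\ne y_j$;
2. every $x_i$ is within $\gamma/10$ of one of these orbits;
3. each of these orbits can be covered by $M$ closed Euclidean balls of radius $\gamma/10$.

The ideal subset is $\mathcal S^*=\{i:\hat y_i=y_i\}$. A selection rule sees the pairs $(x_i,\hat y_i)$ and returns a set $\mathcal S$. Its loss is the number $|\mathcal S\triangle\mathcal S^*|$ of misjudged samples. This counts both the noisy samples it keeps and the clean samples it discards.

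### 3.2 Methodology

We build candidate neighborhood graphs from the inputs alone and choose among them with the noisy labels. The choice costs the logarithm of the number of candidates.

To make this number small, we describe a group by its conjugacy class and its orientation. We keep only logarithmically many generators, each of which takes about $d$ bits in a suitable basis. We then replace the change to that basis by a list of about $d$ corrected distance queries. All proofs are in Appendix C.

### 3.3 Cutstats with Learned Neighborhoods

Given a graph $H$ on the samples, let the neighborhood of a sample be its connected component. With unit weights and balanced priors, the *cutstats* score of a sample is negative exactly when most of its neighborhood shares its label.

Let $y^H_i$ be the majority noisy label in the component of $i$, with ties resolved to $0$. Let $c(H)$ be the number of components, and let $J(H)=|\{i:\hat y_i\ne y_i^H\}|$. Given finitely many graphs with positive weights $\pi(H)$ summing to at most one, choose

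$$
\widehat H\in\arg\min_H\Big\{hJ(H)+c(H)\log2+\log\frac1{\pi(H)}\Big\},
\qquad
\mathcal S=\{i:\hat y_i=y_i^{\widehat H}\}. \tag{1}
$$

**Lemma 3.2 (Choice of a graph).** *Suppose that the candidates and weights depend only on the inputs, and that a candidate $H^*$ has no edge between samples with different true labels. Then*

$$\mathbb E|\mathcal S\triangle\mathcal S^*|\le\frac2{h^2}\Big(c(H^*)\log2+\log\frac1{\pi(H^*)}\Big).$$

If $G$ is known, the graph joining pairs with $d_G<\gamma$ has at most $N$ components, and the loss is $O(N/h^2)$.

### 3.4 Unknown Orientation

A unitary change of basis $Y$ has $d^2$ parameters. The next result shows that its effect on orbit distances has a much shorter description.

**Proposition 3.3 (Orientation).** *Let $0<\theta\le1$. Let $Q$ be a finite set of triples $(x,v,w)$, with $x,v$ in the unit ball of $\mathbb C^d$ and $w\in U(d)$. There is a family of at most*

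$$(|Q|+1)^{110\,\theta^{-2}d\log d}$$

*subsets of $Q$ with the following property. For every $Y\in U(d)$, one of them contains all triples with $|Yx-wYv|\le\theta/2$ and no triple with $|Yx-wYv|\ge\theta$.*

### 3.5 Unknown Group

The conjugacy class is handled by a finite catalogue.

**Proposition 3.4 (Catalogue).** *For $r\ge1$ and $0<\delta\le1/2$, there is a list of at most $(d/\delta)^{Crd}$ tuples $(K,w_1,\dots,w_r)$, with $K\le U(d)$ closed and $w_s\in U(d)$, such that the following holds.*

*Every closed $G\le U(d)$ can be written as $G=K_GG_1$, with both factors closed subgroups and $K_G$ normal. Moreover, for all $g_1,\dots,g_r\in G_1$, there are $Y\in U(d)$ and a listed tuple with*

$$K=YK_GY^*,\qquad \|w_s-Yg_sY^*\|\le\delta\quad(1\le s\le r).$$

Fix $M$ and $\gamma$. Call a pair $(i,j)$ *close for $G$* if a Haar-random $g\in G$ satisfies $|x_i-gx_j|\le0.4\gamma$ with probability at least $1/M$. Call it *far for $G$* if $d_G(x_i,x_j)\ge\gamma$. Both relations are symmetric. The two propositions combine into a statement that involves no labels.

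**Theorem 3.5 (Few neighborhood graphs).** *Let $n,M\le(50/\gamma)^d$. For any $n$ points in the unit ball there is a family $\mathcal H_M$ of graphs on them with*

$$\log|\mathcal H_M|\le C\gamma^{-2}\,d\log d\,\log(ndM/\gamma),$$

*such that, for every closed $G\le O(d)$, some member contains all pairs close for $G$ and no pair far for $G$.*

### 3.6 Performance of the Selected Subset

Appendix A applies rule (1) to these graphs.

**Theorem 3.6 (Upper bound).** *The rule of Appendix A, which is given only $\gamma$ and $\eta$, satisfies*

$$
\mathbb E|\mathcal S\triangle\mathcal S^*|\le
B:=\frac C{h^2}\min\Big\{NM,\;N+\frac{d\log d}{\gamma^2}\log\frac{dM}\gamma\Big\}
$$

*on every $(N,M,\gamma)$-symmetric dataset.*

The bound does not depend on $n$, and the same subset serves every downstream hypothesis class.

**Corollary 3.7 (Downstream error).** *Suppose that the pairs $(x_i,y_i)$ are i.i.d. and almost surely form an $(N,M,\gamma)$-symmetric dataset. Suppose that each label is flipped independently with probability $\eta$. For any class $\Gamma$ with $\mathrm{VC}(\Gamma)\ge1$, an empirical risk minimizer $\mathcal M$ on $\mathcal S$ has noiseless test error*

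$$\mathbb E\,\mathrm{err}(\mathcal M)\le\inf_{\Gamma}\mathrm{err}+C\sqrt{\mathrm{VC}(\Gamma)/n}+CB/n.$$

### 3.7 Impossibility Results

Put

$$\Lambda=\min\{NM,\;N+d\log(2+M/d)\}.$$

**Theorem 3.8 (Lower bound).** *There is an absolute $\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$, $1/4\le\eta<1/2$, $2\le N\le\gamma^{-d}$ and $1\le M\le2^d$. For every selection rule and every $n$, there is an $(N,M,\gamma)$-symmetric dataset of size $n$ on which, with flip probability $\eta$,*

$$\mathbb E|\mathcal S\triangle\mathcal S^*|\ge c\min\Big\{n,\;\frac{\Lambda}{h^2\log(1/\gamma)}\Big\}.$$

For fixed $\gamma$, we have $B=O(h^{-2}\Lambda\log^2d)$, and $B=O(h^{-2}\Lambda\log d)$ when $M\ge d^2$. For large $n$, this proves the law stated in the abstract. It also shows that the dependence on the noise level is exact.

Invariant representations are often learned without labels. In the worst case this does not reduce the cost.

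**Proposition 3.9 (Unlabeled data).** *There are an absolute $\gamma_1>0$ and infinitely many $k$ such that, for each $b\ge1$, there are a distribution $\mu$ on the unit sphere in dimension $d=\Theta(bk)$ and a finite family of labelings of its support with these properties.*

1. *Each labeling has margin $\gamma_1$ and is invariant under a group of coordinate permutations that preserves $\mu$. This group has $2b$ orbits on the support, each of size $M=2^{\Theta(k)}$.*
2. *Draw $n\le c\,h^{-2}d\log M$ independent inputs from $\mu$, and flip labels with probability $\eta\in[1/4,1/2)$. Every rule, even one that knows $\mu$, has expected loss at least $n/32$ for some labeling in the family.*

## 4 Examples

The table gives the additive cost of an unknown group in Theorem 3.6, for fixed margin and noise level. In each row the action may be written in an unknown orthonormal basis, and the rule is not told which row applies.

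| Symmetry | Bound on $M$ | Additive cost |
|---|---|---|
| Finite group of order $d^{O(1)}$, such as shifts and flips | $d^{O(1)}$ | $O(d\log^2d)$ |
| $SO(2)$ or $SO(3)$, with frequencies at most $d^{O(1)}$ | $d^{O(1)}$ | $O(d\log^2d)$ |
| Any permutation group, on orbits of $s$-sparse vectors | $d^s$ | $O(sd\log^2d)$ |
| Any compact group | $(21/\gamma)^d$ | $O(d^2\log d)$ |

The second row holds because a representation with frequencies at most $L$ is $L$-Lipschitz in the rotation angle. It models the rotated images and, after centering, the rigid shapes used by Shubham et al. (2026).

## 5 Conclusion

A symmetry that merges $M$ clusters into one can be exploited without prior knowledge at a cost of about $d\log M$ labels, and this is optimal up to logarithms.

We have not determined the exact logarithmic factors or the dependence on the margin. The lower bound is a worst case over groups with a given $M$, so a particular group may cost less. Finally, our rule enumerates its candidates and is not computationally efficient. The examples of Proposition 3.9 include learning parity with noise, so an efficient rule is not expected for exponentially large $M$. We do not know whether one exists for polynomial $M$.

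# Supplementary Material

## A Algorithm

**Input:** the noisy dataset, $\gamma$ and $\eta$.

1. Choose a maximal set of inputs with pairwise distances greater than $0.4\gamma$. Call them *representatives*.
2. Join every other sample to one representative within distance $0.4\gamma$. Give this graph $H_0$ the weight $1/2$.
3. For each $j\ge1$ with $2^j\le(50/\gamma)^d$, form the family $\mathcal H_{2^j}$ of Theorem 3.5 on the representatives. Add the edges of $H_0$ to each member, and give it the weight $2^{-j-1}/|\mathcal H_{2^j}|$.
4. Return the subset selected by (1).

## B Notations and Cited Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $G^0$ for the identity component of $G$. *Scalars* are unit complex multiples of the identity. Besides standard inequalities, we use the following results.

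**(F1)** For $u\ge71$, every finite subgroup of $U(u)$ has an abelian normal subgroup of index at most $(u+1)!$ (Collins, 2007). With Jordan's theorem for smaller $u$, this gives the bound $u^{Cu}$ for all $u\ge2$.

**(F2)** A nonabelian finite simple group $S$ is generated by two elements (Aschbacher and Guralnick, 1984), and its Schur multiplier has order at most $|S|$ (Gorenstein et al., 1998). At most two finite simple groups have any given order (Kimmerle et al., 1990). Both (F1) and (F2) rest on the classification of finite simple groups.

**(F3)** Let $\mathfrak k$ be a compact semisimple Lie algebra of skew-Hermitian matrices. Choose simple root vectors $X_a\in\mathfrak k_{\mathbb C}$ so that $X_a$, $X_a^*$ and their bracket form standard $\mathfrak{sl}_2$-triples. Every automorphism of $\mathfrak k$ is an inner automorphism composed with one that permutes the $X_a$. The Dynkin diagram determines $(\mathfrak k,(X_a))$ up to isomorphism. See Knapp (2002), also for highest-weight theory.

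**(F4)** A matrix with at most $m$ rows and $m$ columns, whose entries are independent, centered and in $[-1,1]$, has norm at most $C\sqrt m$ with positive probability (Vershynin, 2018, Theorem 4.4.5).

**(F5)** For infinitely many $m$ there is a binary linear code $\mathcal C\subseteq\mathbb F_2^m$ of dimension at least $cm$ whose square $\mathcal C^{(2)}$ has minimum distance at least $cm$ (Randriambololona, 2013). Here $\mathcal C^{(2)}\supseteq\mathcal C$ is spanned by the coordinatewise products $x*x'$ of codewords.

## C Theoretical Analysis

### C.1 Choice of a Graph

*Proof of Lemma 3.2.* For a labeling $z$, let $t(z)$ be its Hamming distance from $y$, and put

$$\Delta(z)=|\{i:z_i\ne\hat y_i\}|-|\{i:y_i\ne\hat y_i\}|.$$

This is a sum of $t(z)$ independent signs, each of mean at least $h$. Hoeffding's lemma gives $\mathbb E e^{-h\Delta(z)}\le e^{-h^2t(z)/2}$. Hence

$$W=\sum_H\pi(H)2^{-c(H)}\sum_z\exp\big(h^2t(z)/2-h\Delta(z)\big)$$

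has expectation at most one, where the inner sum is over the $2^{c(H)}$ labelings constant on components of $H$.

The true labeling is constant on components of $H^*$, so $\Delta(y^{H^*})\le0$. Keeping one term of $W$ and using (1), we get

$$
\begin{aligned}
\frac{h^2}2t(y^{\widehat H})
&\le\log W+h\Delta(y^{\widehat H})+c(\widehat H)\log2+\log\frac1{\pi(\widehat H)}\\
&\le\log W+c(H^*)\log2+\log\frac1{\pi(H^*)}.
\end{aligned}
$$

Since labels are binary, $t(y^{\widehat H})=|\mathcal S\triangle\mathcal S^*|$. Take expectations and use $\mathbb E\log W\le0$. ∎

### C.2 Analysis of the Orientation

*Proof of Proposition 3.3.* View the $d\times d$ matrices as a Hilbert space of dimension $d^2$ under the Frobenius inner product. For $q=(x,v,w)$, the linear map $L_q(Z)=Zx-wZv$ has norm at most $2$. Thus $A_q=L_q^*L_q/4$ satisfies $0\preceq A_q\preceq I$.

Let $\rho$ be the rank-one projection onto the unit vector $Y/\sqrt d$. Then

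$$\operatorname{tr}(A_q\rho)=\frac{|Yx-wYv|^2}{4d}.$$

Put $a=\theta^2/(16d)$. The triples we must include have $\operatorname{tr}(A_q\rho)\le a$, and those we must exclude have $\operatorname{tr}(A_q\rho)\ge4a$.

A positive definite operator $\sigma$ of trace one defines the set $Q_\sigma=\{q:\operatorname{tr}(A_q\sigma)\le2a\}$. Start from $\sigma=I/d^2$. As long as $Q_\sigma$ treats some $q$ wrongly, replace $\sigma$ by

$$
\sigma'=\frac{\exp(\log\sigma+sA_q)}{\operatorname{tr}\exp(\log\sigma+sA_q)},
\qquad
s=\begin{cases}\log2,&q\in Q_\sigma,\\-\log2,&q\notin Q_\sigma.\end{cases}
$$

The potential $\Phi(\sigma)=-\operatorname{tr}(\rho\log\sigma)$ is nonnegative and starts at $2\log d$. The Golden–Thompson inequality and $e^{sA_q}\preceq I+(e^s-1)A_q$ give

$$\Phi(\sigma')-\Phi(\sigma)\le-s\operatorname{tr}(A_q\rho)+(e^s-1)\operatorname{tr}(A_q\sigma).$$

For a wrongly included triple, the right side is at most $(2-4\log2)a$. For a wrongly excluded triple, it is at most $(\log2-1)a$. Both are below $-0.3a$. The process therefore stops after at most $2\log d/(0.3a)\le110\,\theta^{-2}d\log d$ updates.

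The final set $Q_\sigma$ is determined by the sequence of triples used, with no further reference to $Y$. Counting these sequences proves the claim. ∎

### C.3 Group Analysis

Call a unitary group *primitive* if it permutes the summands of no orthogonal decomposition into two or more nonzero subspaces. Every closed normal subgroup of a primitive group acts isotypically, since the group permutes its isotypic components.

**Lemma C.1.** *For each $k\ge1$ there is a list of at most $k^{Ck}$ subgroups of $U(k)$, each containing the scalars and having at most $k^{Ck}$ elements modulo scalars, such that every primitive subgroup that is finite modulo scalars is conjugate into a listed group.*

*Proof.* We use induction on $k$. For $k=1$, take $U(1)$. Let $k\ge2$, let $P$ be such a primitive group, and adjoin the scalars to it. Let $E$ be the preimage of a minimal nontrivial normal subgroup $\bar E$ of $P$ modulo scalars.

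Since $E$ acts isotypically, we can write $\mathbb C^k=\mathbb C^u\otimes\mathbb C^{k/u}$, with $E$ acting irreducibly on the first factor and trivially on the second. Here $u\ge2$, because $E$ is not scalar.

Each element of $P$ normalizes the matrix algebra spanned by $E$. It therefore has the form $p\otimes p'$, with $p$ in the normalizer of $E$ in $U(u)$. The factors $p'$ form a group that is finite modulo scalars. This group is primitive, since a decomposition permuted by it would give one permuted by $P$. The induction hypothesis applies to it.

We claim that $E\le U(u)$ has at most $u^{C'u}$ possible conjugacy classes, and that its normalizer has at most $u^{C'u}$ elements modulo scalars. By Schur's lemma, the latter number is at most

$$|\operatorname{Aut}\bar E|\cdot|\operatorname{Hom}(\bar E,U(1))|. \tag{2}$$

As a minimal normal subgroup, $\bar E$ is a power $S^t$ of a simple group.

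*Abelian case.* Let $S=\mathbb Z/p$. The commutator defines an alternating form on $\bar E$, which is nondegenerate by Schur's lemma. By the finite Stone–von Neumann theorem, $u^2=p^t$ and $E$ is conjugate to the Heisenberg group extended by the scalars. There is one conjugacy class, and (2) is at most $p^{t^2+t}=u^{2(t+1)}\le u^{C'u}$.

*Nonabelian case.* Now $\bar E$ has no nontrivial abelian normal subgroup. Applying (F1) to the finite group $E\cap SU(u)$ gives $|S|^t\le u^{Cu}$. By (F2), there are $u^{O(u)}$ possibilities for $(S,t)$.

The conjugacy class of $E$ is determined by an irreducible representation of the $t$-th power of the universal cover of $S$. That group has order at most $|S|^{2t}$, and so has at most that many irreducible representations. Our representation is a tensor product of $t$ nontrivial ones, so $t\le\log_2u$. Since $S$ has two generators, (2) is at most $t!\,|S|^{2t}\le u^{C'u}$. This proves the claim.

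List the tensor products of these normalizers with the groups listed in dimension $k/u$. There are fewer than $k$ choices of $u$, and $u+k/u\le k$ unless $u=k$. Both bounds follow with $C=C'+1$. ∎

*Proof of Proposition 3.4.* Let $K_G$ be the commutator subgroup of $G^0$. It is closed, connected, semisimple and normal in $G$. Choose simple root vectors $X_1,\dots,X_\ell$ for it as in (F3), where $0\le\ell\le d$.

Let $G_1$ consist of the elements of $G$ that permute the $X_a$ by conjugation. By (F3), $G=K_GG_1$. The group $G_1^0$ centralizes $K_G$ and lies in $G^0$. Hence it is central in $G^0$, and in particular abelian.

*Blocks.* The space of highest-weight vectors, $V^+=\bigcap_a\ker X_a$, is an orthogonal sum of weight spaces permuted by $G_1$. When $\ell=0$, it is all of $\mathbb C^d$. Refine this to an orthogonal decomposition

$$V^+=B_1\oplus\dots\oplus B_m$$

permuted by $G_1$, with $m$ as large as possible. Let $B_i$ have weight $\lambda_i$ and dimension $k_i$.

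The stabilizer of $B_i$ acts primitively on it, since a finer decomposition could otherwise be transported to the other blocks in its orbit. The abelian normal subgroup $G_1^0$ stabilizes $B_i$, and so acts on it by scalars. Lemma C.1 therefore applies.

In one block of each orbit, choose an orthonormal basis that places the stabilizer inside a listed group. Transport it to the other blocks of that orbit by elements of $G_1$, and assign them the same listed group. Every $g\in G_1$ now maps each $B_i$ to some $B_j$ by a matrix $p_i(g)$ in the listed group of $B_i$.

*A standard model.* For each Dynkin diagram and dominant weight $\lambda$, fix an irreducible unitary module $U_\lambda$ with a unit highest-weight vector $v_\lambda$. There is a unique equivariant unitary

$$Y:\mathbb C^d\longrightarrow\bigoplus_iU_{\lambda_i}\otimes\mathbb C^{k_i}$$

sending the chosen basis of $B_i$ to $v_{\lambda_i}$ tensored with the standard basis. Identify the target with $\mathbb C^d$ in a way that depends only on the diagram and the pairs $(\lambda_i,k_i)$. These data determine $K=YK_GY^*$.

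Suppose that $g\in G_1$ induces the diagram automorphism $\tau$ and maps $B_i$ to $B_j$. Then $YgY^*$ acts on the $i$-th summand as $J\otimes p_i(g)$. Here $J$ is the unique map with $Jv_{\lambda_i}=v_{\lambda_j}$ and $JX=\tau(X)J$ for all $X$ in the Lie algebra. Indeed, the two operators intertwine the Lie algebra action in the same way and agree on highest-weight vectors.

*Counting.* There are at most $d^{Cd}$ choices of the diagram, the block sizes and the listed groups. Weyl's dimension formula gives $\dim U_\lambda\ge\prod_a(1+\lambda_a)$ in fundamental-weight coordinates. The coordinates of all the $\lambda_i$ therefore sum to at most $d$, which leaves at most $(d^2+1)^d$ choices of weights.

For each $g_s$, record its diagram automorphism, its permutation of the blocks, and the classes of the $p_i(g_s)$ modulo scalars. This gives $d^{Cd}$ possibilities. Rounding the remaining $m$ scalars to accuracy $\delta$ gives $(C/\delta)^d$ more, and determines a unitary $w_s$ within $\delta$ of $Yg_sY^*$. The total is at most $(d/\delta)^{Crd}$. ∎

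### C.4 Neighborhood Graphs

*Proof of Theorem 3.5.* Put $\delta=\gamma/100$, and let $r$ be least with $2^r-1>2Mn^2$.

*A finite subset of each $K$.* For each closed $K\le U(d)$, fix a set $K^\sharp\subseteq K$ of size $O(Md\log(1/\delta))$ such that, for all $x,v$ in the complex unit ball,

$$
\mathbb P_{k\in K}(|x-kv|\le0.4\gamma)\ge\frac1{2M}
\quad\Longrightarrow\quad
\min_{k\in K^\sharp}|x-kv|\le0.44\gamma. \tag{3}
$$

To obtain it, take a $\delta$-net of the ball with at most $(3/\delta)^{2d}$ points, and draw $t$ independent Haar elements of $K$. Consider a pair of net points for which the event $|x-kv|\le0.42\gamma$ has probability at least $1/(2M)$. All $t$ draws miss this event with probability at most $e^{-t/(2M)}$. A union bound over pairs, followed by rounding to the net, gives (3).

*The family.* Take a tuple $(K,w_1,\dots,w_r)$ from Proposition 3.4 with accuracy $\delta/r$, and set

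$$T=\{kw_1^{e_1}\cdots w_r^{e_r}:k\in K^\sharp,\ e\in\{0,1\}^r\}.$$

Apply Proposition 3.3 with $\theta=0.9\gamma$ to all triples $(x_i,x_j,w)$ with $w\in T$. Each resulting subset defines a graph, which joins two samples if they occur together in one of its triples. Let $\mathcal H_M$ contain all these graphs, over all tuples.

The number of triples is at most $(ndM/\gamma)^C$. The logarithm of the number of tuples is at most $Crd\log(dr/\delta)$. Here $r=O(\log(2nM))$, and the assumption on $n$ and $M$ gives $\log(dr/\delta)=O(\log(d/\gamma))$. The stated bound on $\log|\mathcal H_M|$ follows.

*Correctness.* Fix $G=K_GG_1$. The product $kg$ of independent Haar elements of $K_G$ and $G_1$ is Haar distributed on $G$. For a close pair $(i,j)$, the set

$$A_{ij}=\Big\{g\in G_1:\mathbb P_{k\in K_G}(|x_i-kgx_j|\le0.4\gamma)\ge\frac1{2M}\Big\}$$

therefore has measure at least $1/(2M)$.

Draw independent Haar elements $g_1,\dots,g_r$ of $G_1$. Their nonempty ordered subproducts are Haar distributed. They are also pairwise independent, because one of any two contains a factor absent from the other. By Chebyshev's inequality, all of them miss $A_{ij}$ with probability at most $2M/(2^r-1)<n^{-2}$. We may thus fix $g_1,\dots,g_r$ so that $A_{ij}$ contains a subproduct for every close pair.

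Take the corresponding tuple and unitary $Y$. Each subproduct of the $w_s$ is within $\delta$ of the matching subproduct of the $Yg_sY^*$. By (3), every close pair has some $w\in T$ with

$$|Yx_i-wYx_j|\le0.45\gamma=\theta/2.$$

Every $w\in T$ is within $\delta$ of $YGY^*$. Hence a far pair has $|Yx_i-wYx_j|\ge0.99\gamma\ge\theta$ for all $w\in T$. Proposition 3.3 now supplies the required graph. ∎

### C.5 Performance of the Selected Subset

*Proof of Theorem 3.6.* The inputs are covered by $NM$ balls of radius $0.2\gamma$, so there are at most $NM$ representatives. No edge of $H_0$ joins different true labels. Lemma 3.2 applied to $H_0$ gives the bound $CNM/h^2$.

For the other bound, we may assume $M\le(21/\gamma)^d$, since that many balls of radius $\gamma/10$ cover the unit ball. Let $x_i,x_j$ be representatives within $\gamma/10$ of points $o_i,o_j$ of the same orbit.

One of the $M$ covering balls has invariant measure at least $1/M$. By transitivity, so does the ball of radius $0.2\gamma$ about any point of the orbit. Thus $|o_i-go_j|\le0.2\gamma$ with probability at least $1/M$, and $(i,j)$ is close.

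Apply Theorem 3.5 with a power of two between $M$ and $2M$. Some candidate then has at most $N$ components and no edge between different true labels. Its weight satisfies

$$\log(1/\pi)\le CD\log(NMd/\gamma),\qquad D=\gamma^{-2}d\log d.$$

Finally, $D\log N\le N+D\log D$ and $\log D=O(\log(d/\gamma))$. Lemma 3.2 completes the proof. ∎

*Proof of Corollary 3.7.* Given its size, $\mathcal S^*$ is an i.i.d. noiseless sample. This size is at least $n/4$ except with probability $e^{-n/8}$.

For each hypothesis, the numbers of training mistakes on $\mathcal S$ and on $\mathcal S^*$ differ by at most $|\mathcal S\triangle\mathcal S^*|$. Hence $\mathcal M$ is within $2|\mathcal S\triangle\mathcal S^*|$ mistakes of optimal on $\mathcal S^*$. Apply the VC uniform convergence bound on $\mathcal S^*$, together with Theorem 3.6. ∎

### C.6 Impossibility Results

Call a set of points *shattered* if every labeling of it is $(N,M,\gamma)$-symmetric.

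**Lemma C.2.** *If $s\ge2$ points are shattered and $\eta\ge1/4$, then every rule has worst-case expected loss at least $c\min\{n,s/h^2\}$.*

*Proof.* Place as many of the $n$ samples as possible on the first $s-1$ points, with at most $\lfloor h^{-2}\rfloor$ copies of each. Put the rest on the last point. Give the $s$ points independent uniform labels, and flip each observed label with probability $\eta$.

Deciding whether a sample is clean amounts to guessing its true label. Only copies of the same point carry information about that label. Each copy contributes Kullback–Leibler divergence $h\log\frac{1+h}{1-h}\le4h^2$. By the Bretagnolle–Huber inequality, every sample on the first $s-1$ points is misjudged with probability at least $e^{-4}/4$. ∎

**Lemma C.3.** *There is an absolute $\gamma_0\in(0,1/6)$ with the following property. Let $\gamma\le\gamma_0$, $N\ge2$ and $k=2\cdot3^t$ with $t\ge0$. If $9k\le d$ and $d(700/\gamma)^k\le M$, then some set of at least $dk/18$ points is shattered.*

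*Proof.* *A code with a cyclic symmetry.* Put $r=3k/2=3^{t+1}$ and $\mathbb F=\mathbb F_{2^k}$. Since $2$ has multiplicative order $k$ modulo $r$, there is $\zeta\in\mathbb F$ of order $r$, and $1,\zeta,\dots,\zeta^{k-1}$ is a basis over $\mathbb F_2$. Define

$$\tau(a)=\big(\operatorname{Tr}(\zeta^\ell a)\big)_{0\le\ell<r}.$$

The first $k$ coordinates give a bijection from $\mathbb F$ to $\mathbb F_2^k$, and multiplication by $\zeta$ shifts $\tau(a)$ cyclically.

At most $2^{0.29r}$ words have weight below $r/20$, and $2^{0.58r}<2^k$. So some nonzero $\beta\in\mathbb F$ is not a ratio of two nonzero elements whose words both have such weight. The linear code $\kappa(a)=(\tau(a),\tau(\beta a))\in\mathbb F_2^{2r}$ then has minimum distance at least $r/20$.

*Two orbits.* Let $u_0,u_1$ be the standard basis of $\mathbb R^2$. Let $\Xi(a)$ be the set of unit vectors in $(\mathbb R^2)^{2r}$ whose $i$-th component is $\pm(2r)^{-1/2}u_{\kappa(a)_i}$ for every $i$.

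By (F4) with random signs, there is an absolute $C_0>1$ with the following property. For any $a_1,\dots,a_k$, we can choose $\xi_j\in\Xi(a_j)$ so that the matrix $Z$ with columns $\xi_j$ has norm at most $C_0$.

For $y\in\{0,1\}$, let $O_y\subset\mathbb R^r\oplus\mathbb R^{4r}\oplus\mathbb R^k$ consist of the unit vectors

$$
\frac1{\sqrt2}\Big((-1)^{y+\tau(a)_\ell}e_\ell,\ \frac{\xi}{C_0},\ z\Big),
\qquad 0\le\ell<r,\quad a\in\mathbb F,\quad \xi\in\Xi(a),\quad |z|^2=1-C_0^{-2}.
$$

Each $O_y$ is one orbit of the compact group generated by the following maps:

- orthogonal maps of the last summand, and sign changes in the middle summand;
- the simultaneous cyclic shift of $\ell$ and of both halves of the code;
- for each $a'\in\mathbb F$, the map that swaps $u_0,u_1$ wherever $\kappa(a')_i=1$ and multiplies each $e_\ell$ by $(-1)^{\tau(a')_\ell}$.

Take a point of $O_0$ and a point of $O_1$. If their first components differ, their distance is at least $1$. Otherwise their values of $a$ differ, so $|\xi-\xi'|^2\ge1/20$. The two orbits are thus at distance at least $\gamma_0=1/(C_0\sqrt{40})$.

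There are at most $r2^k2^{2r}\le32^k$ choices of $(\ell,a,\xi)$. Covering the sphere of possible $z$ shows that each orbit is covered by $(700/\gamma)^k$ balls of radius $\gamma/10$.

*Shattering.* Let $\phi_1,\dots,\phi_k$ be the standard basis of the last summand. Consider the $k^2$ points

$$x_{\ell j}=(e_\ell,0,\phi_j)/\sqrt2,\qquad0\le\ell<k,\quad1\le j\le k.$$

Given labels $y_{\ell j}$, choose $a_j$ with $\tau(a_j)_\ell=y_{\ell j}$ for $\ell<k$, and choose $\xi_j$ and $Z$ as above. Let $z_j$ be the columns of $(I-Z^\top Z/C_0^2)^{1/2}$.

The vectors $(0,\xi_j/C_0,z_j)$ are orthonormal. Hence some orthogonal map $U$ fixes the first summand and sends each $\phi_j$ to the $j$-th of them. Then $Ux_{\ell j}\in O_{y_{\ell j}}$, so a conjugate of our group realizes the labeling with two orbits.

Finally, place $b=\lfloor d/(9k)\rfloor$ copies of this construction in orthogonal subspaces of $\mathbb R^d$, and let the group also permute the copies. Choose $U$ separately in each copy. There are still two orbits, at distance at least $\gamma_0$, and each is covered by $b(700/\gamma)^k\le M$ balls. This shatters $bk^2\ge dk/18$ points. ∎

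*Proof of Theorem 3.8.* The unit ball contains at least $\gamma^{-d}$ points at mutual distance at least $\gamma$. The trivial group therefore shatters $N$ points.

Next take $\min\{d,(N-1)M\}$ standard basis vectors. Any labeling splits them into at most $N$ sets of size at most $M$, each with a constant label. The product of the symmetric groups of these sets realizes the labeling.

If $M<d(700/\gamma)^2$, then

$$\Lambda\le C\log(1/\gamma)\,\big(N+\min\{d,NM\}\big),$$

and Lemma C.2 applied to the larger of these two sets suffices.

Otherwise, take the largest $k=2\cdot3^t$ with $d(700/\gamma)^k\le M$. Since $M\le2^d$, we have $9k\le d$. Maximality gives $k\ge\log(M/d)/(3\log(700/\gamma))$. Apply Lemma C.2 to the larger of the first set and the set of Lemma C.3. ∎

*Proof of Proposition 3.9.* Take a code $\mathcal C$ from (F5), of length $m$ and dimension $k\ge3$. Order the coordinates so that the first $k$ determine the codeword. Embed $\Omega=\mathcal C\times\mathcal C^{(2)}$ in the unit sphere of $(\mathbb R^4)^m$ by

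$$(x,z)\longmapsto m^{-1/2}\big(e_{(x_i,z_i)}\big)_{i\le m}.$$

By (F5), distinct points are at distance at least an absolute constant $\gamma_1$.

*The labelings.* Put $\lambda(z)=z_1+\dots+z_k$. Let $f$ be one of the $2^{k(k+1)/2}$ polynomial functions of $x_1,\dots,x_k$ over $\mathbb F_2$ with degree at most two and $f(0)=0$. Label $(x,z)$ by $\lambda(z)+f(x)$.

For $a\in\mathcal C$, the function $f(x+a)+f(x)$ is affine in $x$. It therefore equals $\lambda(x*w_a)+f(a)$ for some $w_a\in\mathcal C$. The maps

$$(x,z)\longmapsto(x+a,\ z+x*w_a+u),\qquad u\in\mathcal C^{(2)},\quad\lambda(u)=f(a),$$

preserve $\Omega$ and the labels. They act bijectively on each pair $(x_i,z_i)$, so they are coordinate permutations of $(\mathbb R^4)^m$.

If $(x,z)$ and $(x',z')$ have the same label, the choice $a=x+x'$, $u=z+z'+x*w_a$ is admissible and maps the first point to the second. The group generated by these maps thus has the two label classes as its orbits. Each has size $|\Omega|/2=2^{\Theta(k)}$.

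Take $b$ orthogonal copies, with a separate polynomial in each, and the product of their groups. Let $\mu$ be uniform on the union. This proves the first assertion, with $d=4mb$.

*The loss.* Choose the polynomials independently and uniformly. Since $d\log M=\Theta(bk^2)$, we may assume $nh^2/b\le k^2/8$.

Fix a sample $i$ and a block. A noisy label carries at most $h^2$ bits, so the other samples give at most $nh^2/b$ bits of information about the polynomial of this block. By Fano's inequality, they identify it with probability at most $1/2$.

Two distinct polynomials of degree at most two disagree on at least a quarter of all inputs. A predictor with error below $1/8$ on the block would therefore identify the polynomial. Since $x_i$ is independent of the other samples and of the polynomials, the posterior probability $p$ that $y_i=1$, given $x_i$ and the other samples, satisfies

$$\mathbb E\min\{p,1-p\}\ge1/16.$$

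Under either true label, each value of $\hat y_i$ has probability at least $\eta$. After $\hat y_i$ is revealed, the Bayes error is thus at least $2\eta\,\mathbb E\min\{p,1-p\}\ge1/32$. Summing over $i$ proves the second assertion. ∎
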